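# A Derivative-Free Secant Method for Variational Inequality and Complementarity Problems with R-Superlinear Convergence under an Error Bound and Directional Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a deterministic secant method that solves variational inequality and complementarity problems by finding a zero of a nonnegative residual function. It uses no derivatives. It is safeguarded by a grid search or, for pseudomonotone problems, by extragradient steps. Suppose that the iterates accumulate at a solution where the residual is directionally differentiable, and near which the data are Lipschitz continuous and a local error bound holds. We prove that the whole sequence then converges R-superlinearly, and that $k$ iterations use $k+o(k)$ evaluations. The solution need not be isolated or strictly complementary, and the residual need not be semismooth. For solvable pseudomonotone problems with continuous data, the iterates converge from every starting point. Examples show that neither directional differentiability nor the error bound can be dropped, and that Q-superlinear convergence of the evaluated points cannot be guaranteed under these hypotheses. The rates are asymptotic, with constants that grow very rapidly with the dimension.

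**Key words:** Variational inequality problem, nonlinear complementarity problem, secant method, error bound, nonisolated solution, superlinear convergence

## 1. Introduction

Let $X\subset R^n$ be nonempty, closed and convex, and let $F:R^n\to R^n$ be continuous. The variational inequality problem VI$(X,F)$ asks for an $x\in X$ with

$$F(x)^T(y-x)\ge 0\qquad\forall y\in X. \tag{1.1}$$

For $X=R^n_+$ it becomes the nonlinear complementarity problem NCP$(F)$,

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.2}$$

We study the assumptions under which these problems can be solved superlinearly from function values alone.

Li and Fukushima [12] combined a Broyden-like update with a smoothed Fischer-Burmeister function and a derivative-free line search. They proved global and superlinear convergence for the KKT system of (1.1), and for (1.2) with a $P_0$ function. Their rate theorems require a Lipschitz continuous Jacobian, strict complementarity, and a nonsingular Jacobian of the reformulated equation at the solution.

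Other work relaxes some of these requirements. Structured quasi-Newton methods [13, 19] avoid strict complementarity, but they need smooth data and a regular solution. Ip and Kyparisis [7] studied Broyden's method for B-differentiable equations, with a differentiability condition at the solution. Potra, Qi and Sun [15] treated semismooth equations in one variable and two composite classes in several variables. Themelis and Patrinos [20] replaced nonsingularity by an error bound for a residual that is differentiable at the limit. Jiang and Mokhtari [8] obtained nonasymptotic superlinear rates for smooth strongly monotone equations.

When derivatives are available, Newton-type methods converge superlinearly to nonisolated solutions under an error bound [4, 22]. Lee and Wright [11] recently obtained such results for continuously differentiable data under Hölder error bounds. The work closest to ours is that of Charisopoulos and Davis [2], who find a zero of a nonnegative Lipschitz function superlinearly under an error bound. Their method uses subgradients, and at nonisolated solutions it requires a form of semismoothness that is uniform along the solution set.

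In this paper we remove the derivative information and the semismoothness together, while allowing nonisolated solutions. Let $\rho\ge0$ be a residual function of the problem, with zero set $S$. Our main result, Theorem 5.1, gives R-superlinear convergence if the iterates have an accumulation point $\bar z$ such that

- $\rho$ is Lipschitz continuous near $\bar z$ and directionally differentiable at $\bar z$;
- $\operatorname{dist}(z,S)\le\kappa\rho(z)$ near $\bar z$.

With the extragradient safeguard, $F$ must also be Lipschitz continuous near $\bar z$. These conditions follow from the local hypotheses of [12]. The method differs from that of [12], and its rate is R-superlinear rather than Q-superlinear. Section 7 shows that this loss is unavoidable if every evaluation is counted. To our knowledge, no earlier method was known to converge superlinearly under these conditions, even with derivative information.

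The method does not approximate a Jacobian. It treats old iterates as samples of the directional derivative of $\rho$, and it selects the secant step that best reconciles these samples with the most recent function values. The use of similar past states recalls the method of analogues of Lorenz [14]. Coupling fast steps with a slower safeguard follows [2, 20], and serious and null steps are borrowed from bundle methods.

Section 2 introduces the residual functions and proves a combinatorial lemma. Section 3 states the algorithm. Sections 4 and 5 treat global and superlinear convergence, and Section 6 deals with (1.2). Section 7 contains the lower bounds, and Section 8 closes with some remarks.

## 2. Preliminaries

Norms are Euclidean, and $\Pi$ denotes the projection onto $X$. We consider a continuous function $\rho:R^N\to[0,\infty)$ and write $S=\rho^{-1}(0)$. For (1.1) we may take the natural residual

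$$\rho(x)=\|x-\Pi(x-F(x))\|. \tag{2.1}$$

Let $\phi^\epsilon(a,b)=\sqrt{a^2+b^2+\epsilon^2}-a-b$, and let $\Psi^\epsilon(x)$ have components $\phi^\epsilon(x_i,F_i(x))$. For (1.2) we may also take

$$\rho(x)=\|\Psi^0(x)\|. \tag{2.2}$$

If $X=\{x\mid g(x)\ge0,\ h(x)=0\}$, then the KKT points $z=(x,\lambda,\mu)$ considered in [12] are the zeros of

$$\rho(z)=\big\|\big(F(x)-\nabla g(x)\lambda-\nabla h(x)\mu,\ (\phi^0(\lambda_i,g_i(x)))_i,\ h(x)\big)\big\|. \tag{2.3}$$

The first lemma is standard.

**Lemma 2.1** *Let $\bar z\in S$. Suppose that $\rho$ is $L$-Lipschitz near $\bar z$ and that $q(d)=\lim_{t\downarrow0}\rho(\bar z+td)/t$ exists for every $d$. Then $q$ is positively homogeneous and $L$-Lipschitz, and the nondecreasing function*

$$\omega(t)=\sup_{0<\|d\|\le t}\frac{|\rho(\bar z+d)-q(d)|}{\|d\|} \tag{2.4}$$

*tends to zero as $t\downarrow0$.*

**Proof** On each bounded set, the functions $d\mapsto\rho(\bar z+td)/t$ are $L$-Lipschitz for small $t$. Hence their limit is $L$-Lipschitz, and the convergence is uniform on the unit sphere. Homogeneity follows from the definition. □

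The next lemma takes the place of nonsingularity. Suppose that we guess the unknown $a$ in the function $q(\cdot-a)$ repeatedly, and that each guess nearly reproduces the values observed at the earlier guesses. Then one of a bounded number of guesses has a very small value, and the bound does not depend on the accuracy. The statement is in the spirit of the lemma of alternatives in [2] and of the eluder dimension [17]. The proof uses a pigeonhole argument of Erdős-Szekeres type [3].

**Lemma 2.2** *Let $q:R^N\to R$ be positively homogeneous and $L$-Lipschitz, with $L>0$, and let $\Lambda>0$. There is an integer $\nu$, depending only on $N$ and $L\Lambda$, with the following property. If $0\le\epsilon\le1/2$, and if $v_1,\dots,v_\nu\in R^N$ and $t_1,\dots,t_\nu>0$ satisfy*

$$\|v_i-v_l\|\le\Lambda t_i,\qquad |q(v_i-v_l)-t_i|\le\epsilon t_i\qquad\text{for all } i<l, \tag{2.5}$$

*then $t_l\le16L\Lambda\epsilon\, t_i$ for some $i<l$.*

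**Proof** Partition the unit sphere into $Q$ sets of diameter at most $1/(4L\Lambda)$, and put $\nu=2^Q+1$. By (2.5), $q(v_i-v_l)\ge t_i/2>0$, so $v_i\ne v_l$. Colour the pair $i<l$ by the set that contains the direction of $v_i-v_l$.

Let $C_l$ be the set of colours of the pairs $(i,l)$ with $i<l$. There are indices $l<m$ with $C_l=C_m$. The colour of $(l,m)$ belongs to $C_m$, so it is also the colour of $(i,l)$ for some $i<l$.

Put $A=v_i-v_l$, $B=v_l-v_m$ and $u=A/\|A\|$. Then $q(u)\ge1/(2\Lambda)$ and $\big\|B-\|B\|u\big\|\le\|B\|/(4L\Lambda)$. Therefore

$$q(A+B)\ge(\|A\|+\|B\|)\,q(u)-\frac{\|B\|}{4\Lambda}\ge q(A)+\frac{\|B\|}{4\Lambda}.$$

Since $A+B=v_i-v_m$, both $q(A)$ and $q(A+B)$ are within $\epsilon t_i$ of $t_i$. Thus $\|B\|\le8\Lambda\epsilon t_i$, and $t_l\le2q(B)\le2L\|B\|\le16L\Lambda\epsilon t_i$. □

## 3. Algorithm

A *safeguard* is a procedure that, when called at $z\notin S$, returns a point whose residual is at most $\rho(z)/4$. We use two of them. The first applies to any residual.

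**Safeguard G** Put $\Gamma_m(z)=\{z+\rho(z)v/m\mid v\in\mathbb Z^N,\ \|v\|\le m^2\}$. Search $\Gamma_1(z),\Gamma_2(z),\dots$ in this order, and return the first point with residual at most $\rho(z)/4$.

This search may be shortened if an auxiliary method is available whose residuals tend to zero. The methods of [12] are examples, under their global convergence hypotheses. In that case we keep an integer $\bar m$, initially 1, and search only $\Gamma_1(z),\dots,\Gamma_{\bar m}(z)$. If this fails, we increase $\bar m$ by one and resume the auxiliary method until it supplies the required point. The name G refers to either version.

The second safeguard applies to (2.1) and needs no grid. It is the extragradient method [10] with a backtracking rule in the style of [9].

**Safeguard E** Put $x=\Pi(z)$. While $\rho(x)>\rho(z)/4$, find the largest $t\in\{1,1/2,1/4,\dots\}$ such that $y=\Pi(x-tF(x))$ satisfies

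$$t\|F(y)-F(x)\|\le\tfrac12\|y-x\|, \tag{3.1}$$

and replace $x$ by $\Pi(x-tF(y))$. On leaving the loop, return $x$.

We now describe the secant steps. Iteration $k$ starts from an iterate $z_k$ and produces one new point $w_k$. We write $r_k=\rho(z_k)$ and $\rho_j=\rho(w_j)$, and define

$$J_k=\{j\mid 0\le j<k,\ \rho_j\ge2r_k\},\qquad e_{jk}=\frac{w_j-z_k}{\rho_j-r_k}\quad(j\in J_k).$$

The point $z_k-r_ke_{jk}$ is the result of the ordinary secant step for $\rho$ on the line through $z_k$ and $w_j$. To choose among these points, put

$$\Delta_k(v)=\min_{j\in J_k}\Big\{\|v-e_{jk}\|+\rho_j+\frac{r_k}{\rho_j}\Big\},\qquad
\sigma_k(a)=\max_{k-\lceil\sqrt k\rceil\le i<k}\Delta_k\Big(\frac{w_i-a}{\rho_i}\Big). \tag{3.2}$$

If $\rho$ were exactly $q(\cdot-\bar z)$, every vector $(w_i-\bar z)/\rho_i$ would lie on the level set $\{q=1\}$. The vectors $e_{jk}$ are approximate samples of this set, and the last two terms in $\Delta_k$ penalize unreliable samples. Thus $\sigma_k(a)$ measures how well the hypothesis $\bar z=a$ fits the recent function values.

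**Algorithm 1**

**Step 0.** Choose $z_1\notin S$. Set $w_0=z_1$, $M_1=1$ and $k:=1$.

**Step 1.** Set $\tau_k=k^{-1/(N+1)}$ and

$$A_k=\big\{z_k-r_ke_{jk}\ \big|\ j\in J_k,\ \|e_{jk}\|\le\min\{2M_k,\,r_k^{-1/2}\}\big\}.$$

If $A_k\neq\emptyset$, let $a_k$ minimize $\sigma_k$ over $A_k$.

**Step 2.** If $A_k\ne\emptyset$ and $\sigma_k(a_k)\le\tau_k$, set $w_k=a_k$ and $M_{k+1}=M_k$. Otherwise, let $w_k$ be the output of the safeguard called at $z_k$, and set $M_{k+1}=\max\{M_k,\|w_k-z_k\|/r_k\}$.

**Step 3.** If $\rho_k=0$, stop. If $\rho_k\le r_k/4$, set $z_{k+1}=w_k$. Otherwise, set $z_{k+1}=z_k$.

**Step 4.** Set $k:=k+1$ and return to Step 1.

**Remark** Iteration $k$ is a *secant* or a *safeguard* iteration, according to the case that occurs in Step 2. It is *serious* if $\rho_k\le r_k/4$ and *null* otherwise. A secant iteration costs one evaluation of $\rho$, and every safeguard iteration is serious. The sequence $\{r_k\}$ is nonincreasing, and Step 3 gives

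$$r_k\le4\rho_j\qquad\text{for all } j<k. \tag{3.3}$$

From now on we assume that the algorithm does not stop, and we impose the following condition.

**Assumption A** The set $S$ is nonempty, and one of the following holds.

(i) Safeguard G is used.

(ii) Safeguard E is used, $\rho$ is given by (2.1), and $F$ is pseudomonotone on $X$. That is, for $x,y\in X$, $F(x)^T(y-x)\ge0$ implies $F(y)^T(y-x)\ge0$.

## 4. Global Convergence

We first check that the algorithm is well defined. The estimate (4.1) is the classical one for the extragradient method; see [5, 21].

**Lemma 4.1** *Under Assumption A, every call of the safeguard terminates. In case (ii), every inner step from $x$ to $x^+$ satisfies*

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-\tfrac34t^2\rho(x)^2\qquad\forall x^*\in S. \tag{4.1}$$

**Proof** Fix $x^*\in S$. In case (i), suitable points of $\Gamma_m(z)$ converge to $x^*$ as $m\to\infty$, so the search succeeds by continuity. The version with an auxiliary method terminates by hypothesis.

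In case (ii), pseudomonotonicity gives $F(y)^T(y-x^*)\ge0$. The definition of $y$ gives $(x-tF(x)-y)^T(x^+-y)\le0$. Using the projection inequality for $x^+$, these two facts and (3.1), we obtain

$$
\begin{aligned}
\|x^+-x^*\|^2&\le\|x-x^*\|^2-\|x-x^+\|^2+2tF(y)^T(y-x^+)\\
&\le\|x-x^*\|^2-\|x-y\|^2-\|y-x^+\|^2+2t(F(x)-F(y))^T(x^+-y)\\
&\le\|x-x^*\|^2-\tfrac34\|x-y\|^2 .
\end{aligned}
$$

For $x\in X$, the quotient $\|x-\Pi(x-tF(x))\|/t$ is nonincreasing in $t>0$ [6]. Hence $\|x-y\|\ge t\rho(x)$, which proves (4.1).

The inner iterates therefore stay within $\|z-x^*\|$ of $x^*$. Moreover, $\|y-x\|\le t\|F(x)\|$. By uniform continuity on bounded sets, there is a $t_0\in(0,1]$ such that, for all $t\le t_0$ and throughout the loop,

$$\|F(y)-F(x)\|\le\frac{\rho(z)}8\le\frac{\|y-x\|}{2t}.$$

Thus every accepted stepsize is at least $t_0/2$. By (4.1), each inner step reduces $\|x-x^*\|^2$ by a fixed positive amount, so the loop is finite. □

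**Theorem 4.1** *Under Assumption A, $r_k\to0$, and every accumulation point of $\{z_k\}$ belongs to $S$. In case (ii), $\{z_k\}$ converges to a solution of (1.1).*

**Proof** Suppose that only finitely many iterations are serious. Then eventually $r_k=r>0$, and every iteration is a secant iteration. Since $\rho_j+r/\rho_j\ge2\sqrt r$, we obtain $2\sqrt r\le\sigma_k(a_k)\le\tau_k\to0$, a contradiction. Hence $r_k\to0$, and the first assertion follows by continuity.

A secant step has length at most $\sqrt{r_k}$. Since each serious iteration divides the residual by at least four,

$$\sum_{l\ge k,\ l\text{ serious}}\sqrt{r_l}\le2\sqrt{r_k}. \tag{4.2}$$

In case (ii), a safeguard iteration does not increase the distance to any $x^*\in S$. Therefore $\|z_{k+1}-x^*\|\le\|z_k-x^*\|+\eta_k$ with $\eta_k\ge0$ and $\sum\eta_k<\infty$. It follows that $\{\|z_k-x^*\|\}$ converges for every $x^*\in S$. In particular, $\{z_k\}$ has an accumulation point, and taking this point as $x^*$ completes the proof. □

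## 5. Superlinear Convergence

The rate analysis uses the following assumption.

**Assumption B** The sequence $\{z_k\}$ has an accumulation point $\bar z$ with these properties.

(i) $\rho$ is $L$-Lipschitz near $\bar z$ and directionally differentiable at $\bar z$. If Safeguard E is used, $F$ is also Lipschitz continuous near $\bar z$.

(ii) There is a $\kappa>0$ such that $\operatorname{dist}(z,S)\le\kappa\rho(z)$ for all $z$ near $\bar z$.

Assumptions A and B are in force through Theorem 5.1, and $q$ and $\omega$ are as in Lemma 2.1. Constants may depend on the problem and on the run of the algorithm. In counting evaluations, we include all computations of $\rho$, $F$ and $\Pi$ made by the safeguard.

**Lemma 5.1** *There are a neighborhood $U$ of $\bar z$ and a constant $C_0$ such that all but finitely many calls of the safeguard at points $z\in U$ use at most $C_0$ evaluations and return a point within $C_0\rho(z)$ of $z$.*

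**Proof** Let $z$ be close to $\bar z$, and let $z^*$ be a nearest point of $S$. Then $\|z-z^*\|\le\kappa\rho(z)$.

Consider Safeguard G, and fix an integer $m_0\ge\max\{\kappa+\sqrt N,\,2L\sqrt N\}$. The grid $\Gamma_{m_0}(z)$ contains a point within $\sqrt N\rho(z)/(2m_0)$ of $z^*$. This point has residual at most $\rho(z)/4$. Hence the search never passes level $m_0$, and it returns a point within $m_0\rho(z)$ of $z$. The auxiliary method can be invoked at such a $z$ only if $\bar m<m_0$, which happens fewer than $m_0$ times.

Consider Safeguard E. By (4.1), all inner iterates are within $2\kappa\rho(z)$ of $z$. Since $\|y-x\|\le t\|F(x)\|$ and $F$ is Lipschitz near $\bar z$, the test (3.1) holds for all $t$ below a threshold independent of $z$. Thus the accepted stepsizes are at least some constant $t_1>0$, and each backtracking search has bounded length. By (4.1) with $x^*=z^*$, there are at most $64\kappa^2/(3t_1^2)$ inner steps. □

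The next lemma relates the residuals to the distance from the limit, although this limit may not be isolated.

**Lemma 5.2** *The sequence $\{z_k\}$ converges to $\bar z$, and $M=\lim M_k$ is finite. Put $D=20M$ and $d_j=(w_j-\bar z)/\rho_j$. Then, for some constant $C_1$,*

$$\|z_k-\bar z\|\le\tfrac83Mr_k\quad\text{for all }k, \tag{5.1}$$

$$\|z_k-\bar z\|\le\tfrac53Mr_k\quad\text{for every safeguard iteration }k, \tag{5.2}$$

$$\|d_j\|\le D\quad(j\ge0),\qquad\rho_j\le C_1r_j\quad(j\ge1), \tag{5.3}$$

$$\|e_{jk}-d_j\|\le4Dr_k/\rho_j\quad(j\in J_k). \tag{5.4}$$

**Proof** By Lemma 5.1, $\|z_{k+1}-z_k\|\le\sqrt{r_k}$ whenever $k$ is large and $z_k\in U$. Choose a large $k$ such that the closed ball of radius $2\sqrt{r_k}$ about $z_k$ lies in $U$. By (4.2) and induction, all later iterates remain in this ball, and their path has finite length. Hence $z_k\to\bar z$. Lemma 5.1 now shows that the nondecreasing sequence $\{M_k\}$ is bounded.

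We have $\|w_k-z_k\|\le2Mr_k$ in a secant iteration, and $\|w_k-z_k\|\le Mr_k$ in a safeguard iteration. Summing over the serious iterations gives (5.1). In a safeguard iteration, (5.1) applied at $k+1$ yields

$$\|z_k-\bar z\|\le Mr_k+\tfrac83M\cdot\tfrac14r_k,$$

which is (5.2).

For $j\ge1$ we have $\|w_j-\bar z\|\le(2+\frac83)Mr_j\le5Mr_j$. Together with Lipschitz continuity near $\bar z$, this gives the second part of (5.3). If iteration $j$ is null, then $r_j<4\rho_j$, so $\|d_j\|\le20M$. If it is serious, or if $j=0$, then $w_j=z_{j+1}$ and (5.1) applies.

Finally, put $\hat d=(z_k-\bar z)/r_k$, so that $\|\hat d\|\le D$. A direct computation gives

$$e_{jk}-d_j=\frac{r_k(d_j-\hat d)}{\rho_j-r_k}.$$

Since $\rho_j-r_k\ge\rho_j/2$, we obtain (5.4). □

We next show that a fixed number of consecutive secant iterations reduces the residual by a factor that tends to zero. Let $\nu$ be the integer of Lemma 2.2 for $\Lambda=5D$, and put

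$$\epsilon_k=4LD\tau_k+D\,\omega(D\tau_k). \tag{5.5}$$

This sequence decreases to zero.

**Lemma 5.3** *There is a constant $C_2$ such that, if $k$ is sufficiently large and $k,\dots,k+\nu-1$ are all secant iterations, then $r_{k+\nu}\le C_2\epsilon_kr_k$.*

**Proof** Let $k\ge\nu^2$ and $\epsilon_k\le1/2$. Take $k\le i<l<k+\nu$, and put $v=(w_i-w_l)/\rho_i$. The index $i$ occurs in the maximum defining $\sigma_l$, so $\Delta_l(v)\le\tau_l\le\tau_k$. By (3.2) and (5.4), there is a $j$ with

$$\|v-d_j\|\le4D\tau_k,\qquad\rho_j\le\tau_k.$$

By (2.4) and (5.3), $|q(d_j)-1|\le D\,\omega(D\rho_j)$. Therefore $\|v\|\le5D$ and $|q(v)-1|\le\epsilon_k$.

Thus the points $w_k,\dots,w_{k+\nu-1}$ and their residuals satisfy (2.5). Lemma 2.2 gives indices $k\le i<l<k+\nu$ with $\rho_l\le80LD\epsilon_k\rho_i$. From (3.3) and (5.3),

$$r_{k+\nu}\le4\rho_l\le320LDC_1\epsilon_kr_k.\qquad\square$$

It remains to show that safeguard iterations are rare. The difficulty is that the limit $\bar z$ depends on the future of the run and may lie beyond the permitted steplength $2M_kr_k$. Inequality (5.2) excludes this at late safeguard iterations, and these are the only iterations at which we need to exhibit a good candidate.

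**Lemma 5.4** *The number $b(K)$ of safeguard iterations among $1,\dots,K$ satisfies $b(K)=O(K^{N/(N+1)}\log K)$.*

**Proof** Choose $k_0$ such that $M_k\ge0.9M$ and $r_k^{-1/2}\ge2M$ for $k\ge k_0$. Let $K$ be so large that $\tau_K\le1/2$, and put $\delta=\tau_K/(27D)$. Then $\delta\le1/2$ and $5D\delta\le M/10$.

Let $j_0\ge1$ be the first index with $C_1r_{j_0}\le\delta$. By (5.3), $\rho_j\le\delta$ for all $j\ge j_0$. Only $O(\log(1/\delta))$ serious iterations precede $j_0$.

Partition the ball $\{\|d\|\le D\}$ into $O(\delta^{-N})$ cells of diameter at most $\delta$. If a cell contains $d_j$ for some $j\ge j_0$, call the least such $j$ the *leader* of the cell. Call a safeguard iteration $k\le K$ *exceptional* if at least one of the following holds:

(a) $k<k_0$, or $k<j_0+\lceil\sqrt K\rceil$, or there is no serious iteration $i$ with $j_0\le i<k$;

(b) $r_k>\delta\rho_j$ for some leader $j<k$.

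Safeguard iterations are serious, so (a) holds for $O(\log(1/\delta)+\sqrt K)$ of them. For each leader $j$, we have $r_{j+1}\le4\rho_j$ by (3.3). Hence at most $2+\log_4(1/\delta)$ serious iterations $k>j$ satisfy $r_k>\delta\rho_j$. The number of exceptional iterations is therefore

$$O\big(\sqrt K+\delta^{-N}\log(1/\delta)\big)=O\big(K^{N/(N+1)}\log K\big).$$

We claim that every safeguard iteration $k\le K$ is exceptional. Suppose that $k$ is not. For $j_0\le i<k$, let $j$ be the leader of the cell containing $d_i$. Then $j\le i<k$, $\rho_j\le\delta$ and $r_k\le\delta\rho_j$. In particular, $j\in J_k$, and (5.4) gives

$$\|e_{jk}-d_i\|\le5D\delta,\qquad\Delta_k(d_i)\le7D\delta. \tag{5.6}$$

Apply this first to the last serious iteration $i$ before $k$. Since (a) fails, $i\ge j_0$, and $d_i=(z_k-\bar z)/r_k$. By (5.2) and (5.6), the corresponding leader $j$ satisfies

$$\|e_{jk}\|\le\tfrac53M+\tfrac1{10}M\le1.8M\le\min\{2M_k,\,r_k^{-1/2}\}.$$

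Thus $a=z_k-r_ke_{jk}$ belongs to $A_k$, and $\|a-\bar z\|\le5D\delta r_k$.

Now let $i$ be any index in the maximum defining $\sigma_k$. Again $i\ge j_0$, and (3.3) gives

$$\Big\|\frac{w_i-a}{\rho_i}-d_i\Big\|=\frac{\|a-\bar z\|}{\rho_i}\le20D\delta.$$

The function $\Delta_k$ is 1-Lipschitz, so (5.6) yields $\sigma_k(a)\le27D\delta=\tau_K\le\tau_k$. By Step 2, $k$ is then a secant iteration, a contradiction. □

We can now prove the main result.

**Theorem 5.1** *Let Assumptions A and B hold. Then $z_k\to\bar z$, and the following statements are true.*

(a) *The first $k$ iterations use at most $k+O(k^{N/(N+1)}\log k)$ evaluations.*

(b) *The convergence is R-superlinear:*

$$\lim_{k\to\infty}\|z_k-\bar z\|^{1/k}=\lim_{k\to\infty}\rho(z_k)^{1/k}=0.$$

(c) *If, in addition, $\omega(t)=O(t^\alpha)$ for some $\alpha\in(0,1]$, then there is a $c>0$ such that*

$$\max\{\|z_k-\bar z\|,\ \rho(z_k)\}\le k^{-ck}$$

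*for all large $k$. Accuracy $\varepsilon$ is then reached after $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ evaluations.*

**Proof** Convergence was shown in Lemma 5.2, and (a) follows from Lemmas 5.1 and 5.4.

Divide the iterations $\lceil K/2\rceil,\dots,K-1$ into consecutive blocks of length $\nu$, discarding any remainder. There are at least $K/(2\nu)-2$ blocks. At most $b(K)=o(K)$ of them contain a safeguard iteration. For large $K$, Lemma 5.3 therefore applies to at least $K/(3\nu)$ blocks. Since $\{r_k\}$ is nonincreasing,

$$r_K\le r_1\big(C_2\,\epsilon_{\lceil K/2\rceil}\big)^{K/(3\nu)}.$$

As $\epsilon_k\to0$, this inequality and (5.1) prove (b). Under the hypothesis of (c), definition (5.5) gives $\epsilon_k=O(k^{-\alpha/(N+1)})$. Hence (c) holds for every positive $c<\alpha/(3\nu(N+1))$. □

For pseudomonotone problems, the existence of an accumulation point need not be assumed.

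**Corollary 5.1** *Let $F$ be continuous, and pseudomonotone on $X$, and let (1.1) be solvable. Apply Algorithm 1 to (2.1) with Safeguard E. Then the iterates converge to a solution $\bar x$. Suppose that $F$ is Lipschitz continuous near $\bar x$ and that Assumption B(ii) holds at $\bar x$.*

(a) *If $F$ is directionally differentiable at $\bar x$, and $\Pi$ is directionally differentiable at $\bar x-F(\bar x)$, then the convergence is R-superlinear.*

(b) *If $F$ and $X$ are semialgebraic, then the rate in Theorem 5.1(c) holds.*

**Proof** Convergence follows from Theorem 4.1. Compositions of locally Lipschitz, directionally differentiable maps have the same two properties, which proves (a).

In case (b), $\rho$ is semialgebraic. A bounded semialgebraic function of $t>0$ has a limit as $t\downarrow0$, and if this limit is zero, the function is $O(t^\alpha)$ for some $\alpha>0$; see [1]. Apply the first fact to $\rho(\bar x+td)/t$ and the second to $\omega$. □

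**Remark** For the KKT residual (2.3) with Safeguard G, Assumption B(i) holds if $F$ and the constraint gradients are Lipschitz continuous near $\bar x$ and directionally differentiable at $\bar x$. Under the hypotheses of [12, Theorem 5.1], the map inside the norm in (2.3) has a nonsingular Jacobian at the solution, which implies B(ii). Theorem 5.1 requires neither strict complementarity nor uniqueness of $\bar x$ or of the multipliers.

## 6. Secant Method for Nonlinear Complementarity Problems

We now consider (1.2) with the residual (2.2). The map $F$ is a $P_0$ function if, for all $x\ne y$, there is an $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

A continuous map $G:R^n\to R^n$ is called *weakly univalent* if it is a limit of continuous injective maps, uniformly on bounded sets. We use the following known consequence of the stability theorem for such maps; see [16] and [5, Section 3.6]. If $G$ is weakly univalent and $G^{-1}(0)$ is nonempty and compact, then $\{x\mid\|G(x)\|\le\delta\}$ is bounded for some $\delta>0$.

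**Theorem 6.1** *Let $F$ be a continuous $P_0$ function, and let the solution set $S$ of (1.2) be nonempty and bounded. Apply Algorithm 1 to (2.2) with Safeguard G. Then the iterates are bounded, and their distance from $S$ tends to zero.*

*Suppose that $\bar x$ is an accumulation point at which $F$ is directionally differentiable, and near which $F$ is Lipschitz continuous and $\operatorname{dist}(x,S)\le\kappa\|\Psi^0(x)\|$. Then the iterates converge to $\bar x$ R-superlinearly. If also*

$$F(\bar x+d)=F(\bar x)+F'(\bar x;d)+O(\|d\|^{1+\alpha})$$

*for some $\alpha\in(0,1]$, then the rate in Theorem 5.1(c) holds.*

**Proof** For $\epsilon>0$, the function $\phi^\epsilon$ is strictly decreasing in each argument. The $P_0$ property therefore makes $\Psi^\epsilon$ injective. Since $\|\Psi^\epsilon(x)-\Psi^0(x)\|\le\sqrt n\,\epsilon$, the map $\Psi^0$ is weakly univalent. The first assertion now follows from the result just quoted and Theorem 4.1.

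The function $\phi^0$ is Lipschitz continuous, positively homogeneous, and smooth away from the origin. Hence $\Psi^0$ is Lipschitz near $\bar x$, and its directional derivative at $\bar x$ has components

$$
(\Psi^0)_i'(\bar x;d)=\begin{cases}-F_i'(\bar x;d)&\text{if }\bar x_i>0,\\ -d_i&\text{if }F_i(\bar x)>0,\\ \phi^0(d_i,F_i'(\bar x;d))&\text{if }\bar x_i=F_i(\bar x)=0.\end{cases} \tag{6.1}
$$

The remainder in this expansion is $o(\|d\|)$ in general, and $O(\|d\|^{1+\alpha})$ under the last hypothesis. Theorem 5.1 completes the proof. □

**Remark** If (6.1) vanishes only for $d=0$, then $q(d)\ge c\|d\|$ for some $c>0$, and the error bound follows from Lemma 2.1. For smooth $F$ and a strictly complementary solution, this condition says that the principal submatrix of $\nabla F(\bar x)$ indexed by $\{i\mid\bar x_i>0\}$ is nonsingular. We thus recover the local hypothesis of [12, Theorem 6.2] as a special case.

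**Example** Put $f(t)=5t+|t|+t^2\sin(1/t)$, with $f(0)=0$, and

$$F(x)=\big(f(x_1-x_2),\,-f(x_1-x_2)\big)^T.$$

Since $1\le f'(t)\le9$ for $t\ne0$, the map $F$ is monotone and Lipschitz continuous. The solution set of (1.2) is the ray $\{x\mid x_1=x_2\ge0\}$. No solution is isolated, and strict complementarity fails at the origin. At every solution, $F$ is neither differentiable nor semismooth, because $f'(t)$ has no one-sided limits at zero.

Nevertheless, the natural residual $\|\min(x,F(x))\|$ dominates both $|x_1-x_2|$ and $\|\min(x,0)\|$, so an error bound holds globally. Also $\omega(t)=O(t)$ at every solution. By Theorems 4.1 and 5.1, Algorithm 1 with Safeguard E stops at a solution or converges at a rate $k^{-ck}$ from every starting point.

## 7. Limits of the Result

In this section, a *method* is any deterministic rule that chooses evaluation points $x_1,x_2,\dots\in R$ from the values of $F$ at the preceding points. The first result adapts the classical adversary argument for bisection [18].

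**Proposition 7.1** *For every method and every $p\ge1$, there is an increasing, locally Lipschitz function $F:R\to R$ such that (1.2) has a unique solution $\bar x\in[1,2]$ and*

$$|x-\bar x|^p\le|F(x)|\le5^p|x-\bar x|^p\quad\forall x,\qquad |x_k-\bar x|\ge2\cdot10^{-k}\quad\forall k.$$

**Proof** We construct $f$ and answer the queries with $F=|f|^{p-1}f$. Put $I_1=[1,2]$, and let $f(x)=2x-3$ outside the interior of $I_1$.

Suppose that $I_k=[a,a+\ell]$ with $\ell=10^{1-k}$, and that $f$ is defined outside the interior of $I_k$, with $f(a)=-\ell$ and $f(a+\ell)=\ell$. Given $x_k$, put

$$I_{k+1}=\begin{cases}[a+0.2\ell,\ a+0.3\ell]&\text{if }x_k\ge a+\ell/2,\\ [a+0.7\ell,\ a+0.8\ell]&\text{otherwise.}\end{cases}$$

Assign the values $-\ell/10$ and $\ell/10$ to the left and right endpoints of $I_{k+1}$. Extend $f$ affinely to the two components of $I_k\setminus I_{k+1}$. The new slopes are $9/2$ and $9/7$. Since $\operatorname{dist}(x_k,I_{k+1})\ge0.2\ell$, the value $f(x_k)$ is now determined.

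The intervals shrink to a point $\bar x$, where we set $f(\bar x)=0$. All difference quotients of $f$ lie in $[1,5]$, and the assertions follow. □

For $p=1$, the error bound and Lipschitz continuity hold, so directional differentiability cannot be dropped from Theorem 5.1. For $p>1$, the function $F$ is differentiable at $\bar x$ and satisfies a Hölder error bound with exponent $1/p$. Hence Assumption B(ii) cannot be replaced by a Hölder error bound with any exponent less than one. In both cases $f$ is fixed on a neighborhood of $x_k$ before the query is answered, so derivative information would not help.

The second result explains why Theorem 5.1 asserts an R-rate. It concerns $X=R$ and a nonmonotone $F\ge0$, whose natural residual is $F$ itself.

**Proposition 7.2** *For every method there is a Lipschitz function $F:R\to[0,\infty)$ with a unique zero $\bar x$ such that $F(x)/|x-\bar x|\to1$ as $x\to\bar x$, and $\{x_k\}$ neither reaches $\bar x$ nor converges to it Q-superlinearly.*

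**Proof** We construct $F=|f|$ in stages. At stage $t$ we have an increasing piecewise affine function $f_t$, an interval $I_t=[c_t-\delta_t,c_t+\delta_t]$ on which $f_t(x)=x-c_t$, and an integer $k_t$. The first $k_t$ points generated for $|f_t|$ lie outside $I_t$. We start with $f_0(x)=x$, $I_0=[-1,1]$ and $k_0=0$.

Run the method on $|f_t|$. If it neither reaches $c_t$ nor converges to it Q-superlinearly, take $f=f_t$. Otherwise, put $\theta=2^{-t}/8$. There are $k>k_t$ and $\delta\in(0,\delta_t]$ with

$$|x_k-c_t|\le\theta\delta,\qquad |x_i-c_t|\ge\delta\quad(i<k).$$

Put $c^\pm=x_k\pm\theta\delta$. Let $f^\pm(x)$ equal $f_t(x)$ for $|x-c_t|\ge\delta$, and equal $x-c^\pm$ for $|x-c_t|\le\delta/2$. Interpolate affinely on the two remaining intervals. The new slopes differ from 1 by at most $4\theta$.

The functions $|f^+|$ and $|f^-|$ agree at $x_1,\dots,x_k$, so they lead to the same point $x_{k+1}$. Choose the sign for which $|x_{k+1}-c^\pm|\ge\theta\delta$, and set

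$$f_{t+1}=f^\pm,\qquad c_{t+1}=c^\pm,\qquad\delta_{t+1}=\theta\delta/3,\qquad k_{t+1}=k+1.$$

If the stages never end, the intervals $I_t$ shrink to a point $\bar x$ interior to all of them. The functions $f_t$ converge to an $f$ whose difference quotients lie in $[1/2,3/2]$, with $f(\bar x)=0$ and $f'(\bar x)=1$. Later stages preserve the first $k_t$ answers, so no $x_k$ equals $\bar x$. For the index $k$ chosen at each stage,

$$\frac{|x_{k+1}-\bar x|}{|x_k-\bar x|}\ge\frac{2\theta\delta/3}{4\theta\delta/3}=\frac12.$$

This excludes Q-superlinear convergence. □

## 8. Discussion

We have shown that function values suffice for R-superlinear convergence when the iterates accumulate at a solution where the data are locally Lipschitz, the residual is directionally differentiable, and a local error bound holds. With Safeguard G, only the scalar values of $\rho$ are used. Theorem 5.1 therefore also applies to overdetermined equations, and to minimization problems with known optimal value, whenever Assumptions A and B hold.

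The result concerns the asymptotic number of evaluations, and we make no claim of practical efficiency. The algorithm stores all the points $w_j$, and a direct implementation of Step 1 takes $O(Nk^{5/2})$ operations. Our bound on $\nu$ is doubly exponential in $N$. Safeguard G is exhaustive, so its global convergence is elementary. For smooth problems with regular solutions, the methods of [12] remain preferable.

Lemmas 5.3 and 5.4 give a vanishing reduction factor on all blocks of $\nu$ iterations outside a set of density zero. We do not know whether some method achieves such a factor on every block of a fixed number of evaluations under the same hypotheses.
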